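# A Kalai–Kleitman Bound for Block Extreme Point Algorithms and Its Tightness for Large Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a descent method for mathematical programs with $m$ linear complementarity constraints. Each iteration releases at most $r$ vanishing complementarity variables and reoptimizes. We assume that its subproblems have unique solutions, and that it cannot get stuck at a nonoptimal point even after variables have been fixed at zero. With $q=m/r\geqslant2$, we show that the best choices reach the optimum in $q^{O(\log q)}$ iterations, however large $m$ is. Our main result is that this bound is tight when $r$ is sufficiently large in terms of $q$: on a degenerate linear program satisfying the same assumptions, every sequence of choices takes $q^{\Omega(\log q)}$ iterations. As a by-product, we obtain normal simplicial complexes with $n$ vertices and diameter $\Omega(n^{3/2}/\log n)$. The results do not settle the case $r=1$ or the polynomial Hirsch conjecture.

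**Key words:** Linear complementarity, Extreme point algorithm, Degeneracy, Kalai–Kleitman bound, Connected layer family

## 1. Introduction

The feasible set of a mathematical program with linear complementarity constraints (MPLCC) is a union of faces of a polyhedron. Zhang and Liu [11] used this structure to minimize a convex function locally. Their algorithm finds a descent face through an adjacent extreme point, minimizes over that face, and repeats. They proved termination by counting faces, and observed that few iterations were needed on random problems. Recent methods also move between polyhedral pieces [6, 9], or free a limited number of complementarity variables and solve the resulting smaller problem [12].

A basic question is how many subproblems such a method must solve if all its choices are made as well as possible. Lower bounds valid for every choice are known for the active-set method on nonconvex minimization problems [1, 3]. Superpolynomial query lower bounds are known for acyclic unique sink orientations [13], but there a short path exists and the difficulty is to find it.

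When descent cannot get stuck on any face, as in linear programming, the situation is much less clear. The halving argument of Kalai and Kleitman [8], and its monotone form due to Kalai [7], give paths of length $n^{O(\log n)}$ for $n$ inequalities. The diameter bound extends to the connected layer families of Eisenbrand, Hähnle, Razborov and Rothvoß [4]. However, the longest known families of this kind have at most quadratic length; see [10] for a survey that includes the Polymath 3 project. Thus it is not known whether quasi-polynomial growth really occurs.

We show that it does occur when constraints are released in large blocks. Suppose that one iteration may release $r$ variables, and put $q=m/r$. Under the uniqueness and exactness assumptions of Section 2, we prove two results.

* For all $m$ and $r$ with $q\geqslant2$, some sequence of choices reaches the optimum in $q^{O(\log q)}$ iterations (Theorem 4.1).
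* If $r$ is sufficiently large in terms of $q$, there is a single linear program on which every sequence of choices takes at least $q^{(1/16-o(1))\log_2q}$ iterations (Theorem 6.1).

The lower bound covers deterministic rules, randomized rules, and rules with complete knowledge of the instance. To our knowledge, this is the first setting in which a path-length bound of Kalai–Kleitman type is shown to be tight up to the constant in the exponent. Its core is a family of quasi-polynomially many layers in which maximal sets from different layers are nearly disjoint.

The lower bound has two limitations. First, $r$ is at least exponential in the number of iterations, so the bound is superpolynomial in $m/r$ and not in $m$. Second, the instances are highly degenerate. They are hard for the block method, although one unrestricted linear programming solve would dispose of them.

Section 2 gives the assumptions and Section 3 the algorithm. The upper bound is proved in Section 4. Section 5 constructs the layers, and Section 6 turns them into a linear program. Section 7 gives an application to abstract polyhedra, and Section 8 concludes.

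## 2. Preliminaries

We consider the problem

$$
\begin{aligned}
\min_{x,y}\quad&F(x,y)\\
\text{s.t.}\quad&A_1x+B_1y\leqslant b_1,\\
&y\geqslant0,\quad z:=b_2-A_2x-B_2y\geqslant0,\quad y^Tz=0,
\end{aligned}
$$

where $y,z\in R^m$ and $F$ is convex and continuously differentiable. Let $\mathcal F$ be the feasible set, and let $D$ be the polyhedron obtained by omitting $y^Tz=0$.

Index the $2m$ variables $(y,z)$ by a set $H$. For $p\in\mathcal F$, let $Z(p)\subseteq H$ be the set of variables that vanish at $p$. For $Z\subseteq H$, put

$$\mathcal F_Z=\{p\in\mathcal F\mid Z\subseteq Z(p)\}.$$

ASSUMPTION 2.1. On every nonempty $\mathcal F_Z$, the function $F$ has a unique global minimizer $p(Z)$.

We call the points $p(Z)$ *face minimizers*. There are finitely many, and each satisfies $p=p(Z(p))$.

DEFINITION 2.1. The problem is *$r$-exact* if it satisfies Assumption 2.1 and the following condition. Whenever $p$ is a face minimizer, $Z_0\subseteq Z(p)$ and $p\neq p(Z_0)$, there is a set $Z$ with

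$$Z_0\subseteq Z\subseteq Z(p),\qquad |Z(p)\setminus Z|\leqslant r,\qquad F(p(Z))<F(p).$$

The extreme point test of Zhang and Liu [11, Lemma 4.2] gives a sufficient condition. We record it only to motivate the definition.

LEMMA 2.1. *Let $D$ be bounded, let Assumption 2.1 hold, and suppose that every local minimizer of $F$ on every $\mathcal F_Z$ is global. If at most $r$ variables change from zero to positive along any feasible edge of $D$, then the problem is $r$-exact.*

*Proof.* Let $p$ and $Z_0$ be as in Definition 2.1. Since $p$ is not a local minimizer on $\mathcal F_{Z_0}$, some face $T\subseteq\mathcal F_{Z_0}$ of $D$ contains both $p$ and a better point. Let $u$ be an extreme point of the smallest face containing $p$. The point $p$ minimizes $F$ in the relative interior of that face, so $\nabla F(p)^T(u-p)=0$.

By convexity, $u$ does not minimize the linear function $\nabla F(p)^T(\cdot)$ on $T$. Hence an adjacent extreme point $u'$ of $T$ satisfies $\nabla F(p)^T(u'-p)<0$. Take $Z=Z(p)\cap Z(u')$. The segment from $p$ to $u'$ lies in $\mathcal F_Z$, and $|Z(p)\setminus Z|\leqslant r$ because $Z(p)\subseteq Z(u)$. □

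## 3. A Block Extreme Point Algorithm

ALGORITHM 3.1.

*Step 0.* Take a face minimizer $p_0$ and set $j=0$.

*Step 1.* Choose $Z\subseteq Z(p_j)$ with $|Z(p_j)\setminus Z|\leqslant r$ and $F(p(Z))<F(p_j)$. If there is no such set, stop.

*Step 2.* Set $p_{j+1}=p(Z)$, increase $j$ by one, and return to Step 1.

At most $r$ complementarity pairs have no member in $Z$. Thus each subproblem consists of at most $2^r$ convex programs on feasible faces. On an $r$-exact problem, every run ends at the global minimizer.

A released variable can vanish again, and so can a variable that was positive at the start. The number of iterations is therefore not controlled by the initial number of zeros.

EXAMPLE 3.1. For $1\leqslant i<m$, let $u_i\in R\times R^m$ have $x=-i$, $y_i=y_{i+1}=0$, and all other components of $y$ equal to one. Let $D$ be the convex hull of these points, $z\equiv0$ and $F=x$. This problem is $1$-exact. With $r=1$, an iteration from $u_i$ keeps one of $y_i,y_{i+1}$ at zero, so it can only reach $u_{i+1}$. Starting from $u_1$ takes $m-2$ iterations.

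## 4. An Upper Bound

We adapt the halving argument of [7, 8]. The additional point is to fix many variables at once, at the price of tolerating a few exceptional zeros. Throughout this section the problem is $r$-exact.

Let $Z_0,U\subseteq H$ be disjoint. A *$(Z_0,U,b)$-step* from a face minimizer $p\in\mathcal F_{Z_0}$ is a move to $p(Z)$, where $Z_0\subseteq Z\subseteq Z(p)$ and

$$|Z(p)\setminus Z|\leqslant r\qquad\text{or}\qquad |(Z(p)\setminus Z)\cap U|\leqslant b.$$

Such a step either decreases $F$ or leaves $p$ unchanged. Two facts follow from the definition.

(S1) If $U'\subseteq U$ and $p$ has at most $\delta$ zeros in $U\setminus U'$, then a $(Z_0,U',b-\delta)$-step from $p$ is a $(Z_0,U,b)$-step.

(S2) If $Y\subseteq U$, then a $(Z_0\cup Y,U\setminus Y,b)$-step is a $(Z_0,U,b)$-step.

For $a,b\geqslant0$, let $N(a,b)$ be the least positive integer such that, whenever $|U|\leqslant a$, every face minimizer in $\mathcal F_{Z_0}$ can be moved to $p(Z_0)$ by at most $N(a,b)$ such steps. Exactness makes this number finite. It is nondecreasing in $a$ and nonincreasing in $b$, and it equals one if $a\leqslant b$.

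LEMMA 4.1. *Let $\delta$ be an integer with $0\leqslant\delta\leqslant b$. If $s\geqslant1$ and $0<a\leqslant s(\delta+1)$, then*

$$N(a,b)\leqslant7s^3N(2a/3,b-\delta).$$

*Proof.* Put $M=N(2a/3,b-\delta)$. We first show that, for $2a/3<u\leqslant a$,

$$N(u,b)\leqslant N\big(u-a/(3s^2),\,b\big)+(s+1)M+1.\tag{4.1}$$

Fix $Z_0$, a set $U$ with $|U|\leqslant u$, and a starting point.

*Growing from the start.* Begin with $U'=\emptyset$. While $|U'|\leqslant2a/3$, follow a path of at most $M$ steps of type $(Z_0,U',b-\delta)$ towards $p(Z_0)$. Interrupt it at the first point having more than $\delta$ zeros in $U\setminus U'$. Record that point, add these zeros to $U'$, and continue from there.

By (S1), all steps taken are $(Z_0,U,b)$-steps. At most $s$ points are recorded. If we reach $p(Z_0)$, we have used at most $(s+1)M$ steps and are done. Otherwise the zeros of the recorded points cover more than $2a/3$ elements of $U$, and each recorded point is reachable in at most $sM$ steps.

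*Growing from the optimum.* Scan the face minimizers in $\mathcal F_{Z_0}$ in order of nondecreasing value, beginning with $U''=\emptyset$. Whenever a point has more than $\delta$ zeros in $U\setminus U''$, record it and add these zeros to $U''$. Again at most $s$ points are recorded.

If $|U''|$ never exceeds $2a/3$, then (S1) applied to the final $U''$ gives a path of length at most $M$. Otherwise stop at the point $p^*$ that makes it exceed $2a/3$, and let $U^*$ be the set just before this last addition. Every face minimizer in $\mathcal F_{Z_0}$ with value below $F(p^*)$ has at most $\delta$ zeros in $U\setminus U^*$. Steps never increase $F$. Hence, by (S1), $M$ steps lead from any such point to $p(Z_0)$.

*Joining the two parts.* The two covered subsets of $U$ have more than $a/3$ elements in common. So there are points $p$ and $p'$, recorded in the first and second procedure respectively, for which

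$$Y=Z(p)\cap Z(p')\cap U$$

has more than $a/(3s^2)$ elements. Move to $p$, and then use (S2) to reach $p(Z_0\cup Y)$ in at most $N(u-a/(3s^2),b)$ steps. The value there is at most $F(p')\leqslant F(p^*)$. Unless this point is $p(Z_0)$, exactness supplies one step to a value below $F(p^*)$, and $M$ further steps finish the path. This proves (4.1).

After at most $\lceil s^2\rceil$ applications of (4.1), the first argument is at most $2a/3$. Therefore

$$N(a,b)\leqslant\lceil s^2\rceil\big((s+1)M+1\big)+M\leqslant7s^3M.\qquad\square$$

THEOREM 4.1. *Consider an $r$-exact MPLCC with $m$ pairs, where $1\leqslant r\leqslant m$. Put $q=m/r$ and $\ell=\lceil\log_{3/2}(4q)\rceil$. From every face minimizer, some run of Algorithm 3.1 reaches the global minimizer in at most $(8\ell q)^{3\ell}$ iterations.*

*Proof.* The iterations of the algorithm are precisely the $(\emptyset,H,r)$-steps that change the point. Put $\delta=\lfloor r/(2\ell)\rfloor$ and $s=4\ell q$, so that $2m\leqslant s(\delta+1)$. Apply Lemma 4.1 a total of $\ell$ times. Since

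$$2m(2/3)^\ell\leqslant r/2\leqslant r-\ell\delta,$$

we obtain $N(2m,r)\leqslant(7s^3)^\ell\leqslant(8\ell q)^{3\ell}$. □

## 5. A Combinatorial Subproblem

In this section, the *measure* of a subset of a finite set is the fraction of the elements that it contains. A *complex* is a nonempty family of sets that is closed under taking subsets.

DEFINITION 5.1. A *layer system of type $(L,\alpha,\rho,\eta)$* on a finite set $\Omega$ is a sequence of complexes $K_1,\ldots,K_L$ on $\Omega$ such that:

(L1) $K_s\cap K_u\subseteq K_t$ whenever $s<t<u$;

(L2) every maximal member of every $K_t$ has measure between $\alpha$ and $\rho$;

(L3) every set belonging to two different layers has measure at most $\eta$.

Condition (L1) is the connectivity condition of [4]. Write $K_{\leqslant t}=\bigcup_{s\leqslant t}K_s$, and define $K_{\geqslant t}$ similarly. Then (L1) says that

$$K_t=K_{\leqslant t}\cap K_{\geqslant t}.$$

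We shall multiply the number of layers by a large integer $W$ while dividing the measures by only about four. The old system will be run $W$ times, each run using its own coordinate of $\Omega^W$. Sets common to different runs will then have measure of order $W^2\rho^2$. The difficulty is that (L1) requires these sets to be carried through all the intervening layers.

A *scheme* consists of complexes

$$P_0\subseteq\cdots\subseteq P_W,\qquad Q_1\supseteq\cdots\supseteq Q_{W+1},\qquad R_{w,t}\quad(1\leqslant w\leqslant W,\ 1\leqslant t\leqslant L)$$

on $\Omega^W$. Here $R_{w,t}$ represents layer $t$ of run $w$. The complex $P_w$ will contain all sets from runs up to $w$, and $Q_w$ all sets from runs $w$ onwards. For $1\leqslant w\leqslant W$, put

$$E_w=P_{w-1}\cap Q_w,\qquad X_w=P_w\cap Q_{w+1},\qquad T_w=P_{w-1}\cap Q_{w+1}.$$

These are the sets that may enter, exit, or pass through run $w$. Note that $T_w=E_w\cap X_w$.

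LEMMA 5.1. *Given a layer system of type $(L,\alpha,\rho,\eta)$ with $2W\rho<1$, put $\theta=W^2\rho^2/4$. There are two schemes, called forward and backward, with the following properties.*

(a) *Both satisfy $T_w\subseteq R_{w,t}\subseteq P_w\cap Q_w$. The forward scheme satisfies $E_w\subseteq R_{w,t}$, and the backward scheme satisfies $X_w\subseteq R_{w,t}$.*

(b) *$R_{w,s}\cap R_{w,u}\subseteq R_{w,t}$ for $s<t<u$.*

(c) *Members of $E_w\cup X_w$ have measure at most $\theta$. Members of $R_{w,t}$ have measure at most $\rho+\theta$. For $s\neq t$, members of $R_{w,s}\cap R_{w,t}$ have measure at most $\eta+2\theta$.*

(d) *Every member of $R_{w,t}$ is contained in a member of measure at least $(1-2W\rho)\alpha$.*

*Proof.* We construct the forward scheme first. For a given $w$, call the elements $a\in\Omega^{w-1}$ *rows*. The *section* of $Y\subseteq\Omega^W$ in row $a$ is

$$\{c\in\Omega^{W-w+1}\mid(a,c)\in Y\}.$$

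For $w\leqslant W$, the *shadow* of $Y$ in that row is the projection of the section onto its first coordinate. It is a subset of $\Omega$ whose measure is at least that of the section. We regard $\Omega^0$ as a single point. Define the following complexes.

* $Y\in P_w$ if its projection onto the first $w$ coordinates has measure at most $w\rho$.
* $Y\in Q_w$ if its section in every row $a\in\Omega^{w-1}$ has measure at most $(W-w+1)\rho$.
* $Y\in R_{w,t}$ if $Y\in Q_w$ and each of the following two sets of rows has measure at most $(w-1)\rho$: the rows whose shadow is not in $K_{\leqslant t}$, and the rows whose shadow is not in $K_{\geqslant t}$.

Projecting onto one more coordinate cannot increase the measure, so $P_{w-1}\subseteq P_w$. Averaging over coordinate $w$ gives $Q_{w+1}\subseteq Q_w$.

If $Y\in E_w$, its nonempty rows have measure at most $(w-1)\rho$. The empty shadow belongs to every layer, so $Y\in R_{w,t}$. If $Y\in R_{w,t}$, its shadows have measure at most $\rho$ outside a set of rows of measure at most $(w-1)\rho$. Hence $Y\in P_w$. This proves (a).

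For (b), the first row condition at $s$ implies the first at $t$, and the second row condition at $u$ implies the second at $t$.

For (c), a member of $P_j\cap Q_{j+1}$ has measure at most $j\rho\cdot(W-j)\rho\leqslant\theta$. This covers $E_w$ and $X_w$. In the same way, if $Y\in Q_w$, any set of rows of measure at most $(w-1)\rho$ contributes at most $\theta$ to the measure of $Y$. For $Y\in R_{w,t}$, all shadows outside one such set have measure at most $\rho$. For $Y\in R_{w,s}\cap R_{w,t}$ with $s<t$, all shadows outside two such sets lie in $K_{\leqslant s}\cap K_{\geqslant t}$, and so have measure at most $\eta$.

For (d), let $Y\in R_{w,t}$. The rows whose shadow lies in $K_t$ have measure at least $1-2W\rho$. In each such row, choose a maximal $A\in K_t$ containing the shadow, and enlarge the section to $A\times\Omega^{W-w}$. The new section has measure between $\alpha$ and $\rho$, and the two exceptional sets of rows do not change. The enlarged set therefore lies in $R_{w,t}$ and has the required measure.

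Finally, define the backward scheme by

$$P'_w=Q_{W+1-w},\qquad Q'_w=P_{W+1-w},\qquad R'_{w,t}=R_{W+1-w,t}.$$

Then $E'_w=X_{W+1-w}$, $X'_w=E_{W+1-w}$ and $T'_w=T_{W+1-w}$, so its properties follow from those just proved. □

Each scheme solves half of our problem. The forward scheme can carry entering sets throughout a run, and the backward scheme can carry exiting sets. We now combine four schemes in a cycle, so that a set which one scheme cannot carry is held there while a neighbouring scheme runs.

LEMMA 5.2. *Under the hypotheses of Lemma 5.1, there is a layer system on $4|\Omega|^W$ elements of type*

$$\left(WL,\ \frac{(1-2W\rho)\alpha}{4},\ \frac{\rho+4\theta}{4},\ \frac{\eta+5\theta}{4}\right).$$

*Proof.* Take four disjoint copies of $\Omega^W$. Use the forward scheme on copies 1 and 3, and the backward scheme on copies 2 and 4. A subset of the union is a quadruple $Y=(Y_1,Y_2,Y_3,Y_4)$, and its measure is the average of the four measures.

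Order the pairs $(w,t)$ lexicographically. Layer $(w,t)$ consists of the quadruples that have at least one of the following forms, where each entry refers to the scheme on that copy.

| Form | $Y_1$ (forward) | $Y_2$ (backward) | $Y_3$ (forward) | $Y_4$ (backward) |
|---|---|---|---|---|
| I | $R_{w,t}$ | $T_w$ | $T_w$ | $E_w$ |
| II | $X_w$ | $R_{w,t}$ | $T_w$ | $T_w$ |
| III | $T_w$ | $E_w$ | $R_{w,t}$ | $T_w$ |
| IV | $T_w$ | $T_w$ | $X_w$ | $R_{w,t}$ |

Each layer is a complex, and (L2) follows from parts (c) and (d) of Lemma 5.1. To verify (L1) and (L3), let $Y$ belong to layers $(w,s)<(w',u)$.

*Case 1: $w<w'$.* Every component lies in $P_w\cap Q_{w'}\subseteq X_w$, so $Y$ has measure at most $\theta$. For $w<v<w'$, every component lies in $T_v$. Hence $Y$ belongs to all layers of run $v$.

Next consider run $w$. All components lie in $Q_{w+1}$, and

$$E_w\cap Q_{w+1}=T_w,\qquad R_{w,s}\cap Q_{w+1}\subseteq X_w.$$

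If $Y$ has form I or II at $(w,s)$, it therefore lies in $X_w\times X_w\times T_w\times T_w$. Since copy 2 is backward, $Y$ has form II in every layer of run $w$. If it has form III or IV, it lies in $T_w\times T_w\times X_w\times X_w$, and so has form IV in every layer of run $w$.

Finally consider run $w'$. All components lie in $P_{w'-1}$, and

$$X_{w'}\cap P_{w'-1}=T_{w'},\qquad R_{w',u}\cap P_{w'-1}\subseteq E_{w'}.$$

If $Y$ has form I or IV at $(w',u)$, it lies in $E_{w'}\times T_{w'}\times T_{w'}\times E_{w'}$. Since copy 1 is forward, $Y$ has form I throughout run $w'$. If it has form II or III, it lies in $T_{w'}\times E_{w'}\times E_{w'}\times T_{w'}$, and so has form III throughout that run.

*Case 2: $w=w'$, and $Y$ has the same form in both layers.* Part (b) shows that it has this form in all layers between them. By part (c), its measure is at most $(\eta+2\theta+3\theta)/4$.

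*Case 3: $w=w'$, and $Y$ has different forms in the two layers.* Intersecting the corresponding rows of the table gives the following conclusions, with the subscript $w$ omitted.

| Forms | $Y$ lies in | Form valid throughout run $w$ |
|---|---|---|
| I and II | $X\times T\times T\times T$ | II |
| II and III | $T\times E\times T\times T$ | III |
| III and IV | $T\times T\times X\times T$ | IV |
| IV and I | $T\times T\times T\times E$ | I |
| I and III, or II and IV | $T\times T\times T\times T$ | any |

In each line, $Y$ has measure at most $\theta$. This completes the verification. □

THEOREM 5.1. *For an integer $k\geqslant1$, put*

$$\gamma=2^{-4k-5},\qquad r_k=2^{(2k+7)2^{k^2}}.$$

*There is a layer system of type $(2^{k^2},\,0.9\gamma,\,1.1\gamma,\,0.1\gamma)$ on a set $\Omega$ with $4|\Omega|\leqslant r_k$.*

*Proof.* Put

$$W=2^k,\qquad\gamma_j=\frac{4^{-j}}{32W^2},\qquad e_j=\frac{1-4^{-j}}{10}.$$

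We construct, on sets $\Omega_j$, systems of type

$$\big(W^j,\ (1-e_j)\gamma_j,\ (1+e_j)\gamma_j,\ e_j\gamma_j\big).$$

For $j=0$, take $32W^2$ elements and one layer consisting of the empty set and a singleton.

Given system $j$, we have $\rho\leqslant1.1\gamma_j$ and $e_{j+1}-e_j=\frac3{40}4^{-j}$. Consequently

$$2W\rho\leqslant\frac{2.2}{32}\,4^{-j}\leqslant e_{j+1}-e_j,\qquad
5\theta\leqslant\frac{5\cdot1.21}{128}\,4^{-j}\gamma_j\leqslant(e_{j+1}-e_j)\gamma_j.$$

Lemma 5.2 therefore gives system $j+1$.

System $k$ has $2^{k^2}$ layers, $\gamma_k=\gamma$ and $e_k<0.1$. Its size is as stated because $4|\Omega_0|=2^{2k+7}$ and $4|\Omega_{j+1}|\leqslant(4|\Omega_j|)^W$. □

## 6. A Lower Bound for Every Selection Rule

We can now prove the main result.

THEOREM 6.1. *Let $k\geqslant1$, $r\geqslant r_k$ and $m\geqslant2^{4k+6}r$. There are an $r$-exact MPLCC with $m$ pairs and a starting face minimizer from which every run of Algorithm 3.1 takes at least $2^{k^2+1}-2$ iterations. The objective is linear and $z\equiv0$, so the problem is a linear program.*

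*Proof.* Take the system of Theorem 5.1, and write $L=2^{k^2}$ and $g=\gamma|\Omega|$. Put $M=\lfloor r/(1.1g)\rfloor$. Since $r\geqslant4g$,

$$1.1gM\leqslant r<1.6gM,\qquad 2M|\Omega|\leqslant m.\tag{6.1}$$

*The instance.* A *state* is a pair $(A,B)$, where $A$ is maximal in $K_s$, $B$ is maximal in $K_t$, and $s\in\{t,t+1\}$. By (L2) and (L3), the state determines $s$ and $t$.

Assign $M$ components of $y$ to each element of each of two copies of $\Omega$. Let $y^{A,B}\in\{0,1\}^m$ vanish exactly on the components assigned to $A$ in the first copy and to $B$ in the second. Choose numbers

$$\varphi(A)\in(-s,-s+\tfrac12),\qquad\psi(B)\in(-t,-t+\tfrac12)$$

so that the values $f(A,B)=\varphi(A)+\psi(B)$ of all states are distinct. A state with larger $s+t$ has smaller value.

Let $A_1x+B_1y\leqslant b_1$ describe the convex hull of the points $(f(A,B),y^{A,B})\in R\times R^m$. Set $A_2$, $B_2$ and $b_2$ to zero, and let $F(x,y)=x$.

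Each $\mathcal F_Z$ is the convex hull of the state points that it contains. Thus Assumption 2.1 holds, and every face minimizer is a state point. Conversely, every state point is a face minimizer, because by maximality, (L2) and (L3), no other state has all its zeros.

*Exactness.* Suppose that $\mathcal F_{Z_0}$ contains a state $(A,B)$ with indices $(s,t)$ and a better state $(A',B')$ with indices $(s',t')$. We find a better state in $\mathcal F_{Z_0}$ that changes only one of $A$ and $B$. By (6.1), reaching it releases at most $r$ variables.

If $s'+t'=s+t$, the indices agree. Both $(A',B)$ and $(A,B')$ are then states in $\mathcal F_{Z_0}$, and one of them is better than $(A,B)$.

Otherwise $s'+t'>s+t$. If $s=t$, then $s'\geqslant s+1$, and (L1) gives $A\cap A'\in K_{s+1}$. Extend this set to a maximal $A''\in K_{s+1}$ and take $(A'',B)$. If $s=t+1$, then $t'\geqslant t+1$. Extend $B\cap B'$ to a maximal $B''\in K_{t+1}$ and take $(A,B'')$.

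*The number of iterations.* Start at a state with $s=t=1$. The optimum has $s=t=L$. By (L2) and (L3), changing the layer of either set requires releasing at least $0.8gM$ of its variables. By (6.1), one iteration cannot change both layers. Since $s-t\in\{0,1\}$, each iteration increases $s+t$ by at most one. At least $2L-2$ iterations are needed. □

For $q=m/r\geqslant2^{10}$, take $k=\lfloor(\log_2q-6)/4\rfloor$. If $r\geqslant r_k$, Theorems 4.1 and 6.1 show that the worst-case length of a shortest run, over all $r$-exact problems with $m$ pairs, is $q^{\Theta(\log q)}$.

## 7. An Application to Abstract Polyhedra

Let $\mathcal N$ be a family of $d$-subsets of an $n$-set. Two members are *adjacent* if they share $d-1$ elements. The family is *normal* if any two members $A,B$ are joined by a path whose members all contain $A\cap B$. Such families are the facet sets of normal simplicial complexes. They include the active sets of the extreme points of a simple polytope, and the Kalai–Kleitman bound holds for them [10].

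The layers in [4] need not be joined by single exchanges. Bogart and Kim [2] obtained superlinear bounds with adjacency conditions for subset partition graphs, whose nodes are classes of sets. For normal families themselves, we know only of linear lower bounds [5, 10]. The following lemma transfers results from layers to normal families.

LEMMA 7.1. *Let complexes $K_1,\ldots,K_L$ on $\Omega$ satisfy* (L1)*, where $L\geqslant2$. Suppose that their maximal members have at least $s$ elements, and that sets in two different layers have at most $c$ elements. On $J\geqslant2$ disjoint copies of $\Omega$, let $\mathcal N$ consist of the sets $(Y_1,\ldots,Y_J)$ of total size $d=(J-1)s$ for which there is a $t<L$, called a stage, with all $Y_i\in K_t\cup K_{t+1}$.*

*Then $\mathcal N$ is normal. Members whose stages differ by at least two share at most $Jc$ elements.*

*Proof.* The second assertion follows by intersecting componentwise.

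A *frame of stage $t$* is a tuple whose components are maximal members of $K_t$ or of $K_{t+1}$. Every member of $\mathcal N$ lies in a frame, and every $d$-subset of a frame is a member.

Fix a set $Y=(Y_1,\ldots,Y_J)$ with $|Y|\leqslant d$. The members that contain $Y$ and lie in a given frame form a connected graph. Two frames that contain $Y$ and differ in only one component share at least $(J-1)s=d$ elements, and hence share a member containing $Y$. It therefore suffices to connect the frames containing $Y$ by changing one component at a time.

This is immediate for frames of the same stage. If $Y$ lies in frames of stages $t<t'$, then (L1) gives $Y_i\in K_{t+1}$ for every $i$. So $Y$ lies in a frame that has both stage $t$ and stage $t+1$. Induction on $t'-t$ finishes the proof. □

THEOREM 7.1. (i) *For every $k\geqslant2$, there is a normal family with $n\leqslant2^{4k+7}d$ in which some two members are at least $2^{k^2}-2$ moves apart, even if a move may exchange $d/2$ elements.*

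(ii) *For infinitely many $n$, there is a normal family on $n$ elements with diameter $\Omega(n^{3/2}/\log n)$.*

*Proof.* (i) Apply Lemma 7.1 to the system of Theorem 5.1, with $J=2$, $s=\lceil0.9g\rceil$ and $c=0.1g$, where $g=\gamma|\Omega|$. Then $d=s$ and $n=2|\Omega|\leqslant2^{4k+7}d$. Since $2c<d/2$, a move changes the stage by at most one, however stages are assigned. Going from stage $1$ to stage $L-1$ takes at least $L-2$ moves.

(ii) Eisenbrand, Hähnle, Razborov and Rothvoß [4] construct, for arbitrarily large $s$, a sequence of $L=\Omega(s^2/\log s)$ nonempty, pairwise disjoint families of $s$-subsets of a $4s$-set whose generated complexes satisfy (L1). Apply Lemma 7.1 with $c=s-1$ and $J=2s$, so that $n=8s^2$.

Members two or more stages apart differ in at least $d-Jc=s$ elements. For $s\geqslant2$, a path from stage $1$ to stage $L-1$ therefore visits every stage, and it needs at least $s$ exchanges to advance by two stages. Its length is at least $s\lfloor(L-2)/2\rfloor=\Omega(n^{3/2}/\log n)$. □

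## 8. Conclusions

On an $r$-exact MPLCC, well-chosen block iterations reach the optimum in a number of steps bounded in terms of $m/r$ alone. For sufficiently large blocks, that number is $(m/r)^{\Theta(\log(m/r))}$ in the worst case, already for degenerate linear programs. No selection rule makes it polynomial in $m/r$.

It follows that a polynomial replacement for the Kalai–Kleitman argument cannot apply uniformly to $r$-exact problems of all block sizes. It must use additional structure, such as nondegeneracy, or allow a dependence on $m$ itself. We have not obtained a superpolynomial lower bound for $r=1$. Our examples also leave open whether a bound polynomial in $m/r$ and $\log m$ holds.
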